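# One Penalty, One Budget: Which Concave Constraints Keep Spatial Graphical Model Estimation Tractable

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spatial Gaussian graphical model can be estimated by many small regressions that share one sparsity budget. We determine which concave penalties make this problem solvable in polynomial time. With one potential neighbor per vertex, they are exactly $\ell_0$, $\ell_1$ and the minimax concave penalty (MCP). In particular, MCP is tractable while SCAD is NP-hard. With two or more potential neighbors, only $\ell_0$ and $\ell_1$ remain. The classification assumes NP $\not\subset$ P/poly and needs no smoothness or computability of the penalty. For semialgebraic penalties, P $\ne$ NP suffices, and we also find the exact cost of accuracy. Error $\epsilon$ is attainable in time $\epsilon^{-1/2}$ times a polynomial, and in every hard case the exponent $1/2$ is optimal under the Strong Exponential Time Hypothesis.

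**Keywords:** spatial graphical models, concave penalty, complexity dichotomy, knapsack problem, semiconcavity

## 1 Introduction

We study the computation of sparse estimators for spatial graphical models. In such a model, each of $d$ vertices has a known set $\mathcal N_j$ of at most $d_0$ potential neighbors. Fang, Liu and Wang (2015) regress every vertex on its potential neighbors under a single budget. With least squares losses and one penalty $R$ for all coefficients, their problem is

$$
F(K)=\min_{\beta_1,\dots,\beta_d}\Big\{\sum_{j=1}^d\mathcal L_j(\beta_j):\ \sum_{j=1}^d\mathcal R(\beta_j)\le K\Big\},\tag{1.1}
$$

where $\mathcal L_j(\beta)=\|Y_j-X_j\beta\|_2^2$ and $\mathcal R(\beta)=\sum_kR(\beta_k)$. The data and $K\ge0$ are rational. Each $X_j$ has at most $d_0$ columns, which are linearly independent.

An instance is *graphical* if $Y_j=\mathbb X_j$ and $X_j=\mathbb X_{\mathcal N_j}$ for one data matrix $\mathbb X$ and a symmetric neighbor relation. Our algorithms accept all instances, and our lower bounds use only graphical ones.

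### 1.1 Motivating Penalties

A *penalty* is an even function $R\not\equiv0$ with $R(0)=0$ that is concave and nondecreasing on $[0,\infty)$. It may jump at zero. Examples include $\ell_p$ for $0\le p\le1$, capped $\ell_1$, SCAD (Fan and Li, 2001), and MCP (Zhang, 2010), which is

$$
R(t)=\rho\big\{1-(1-|t|/\gamma)_+^2\big\},\qquad\rho,\gamma>0.
$$

For rational parameters, all these examples are *semialgebraic*: their graphs are Boolean combinations of polynomial inequalities with integer coefficients.

Fang, Liu and Wang solve the $\ell_0$ case by dynamic programming. They also prove hardness for a general problem in which each vertex has its own penalty. Their reduction uses $b_j\|\beta_j\|_0$, so it writes the knapsack weights $b_j$ into the penalties. A statistician, however, fixes one penalty, and only the data vary. We therefore ask: *for which fixed $R$ can the data alone make (1.1) hard, and how hard?*

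### 1.2 Main Contributions

The first contribution is a complete classification (Theorem 2.1).

| Potential neighbors per vertex | Tractable penalties, up to scaling |
|---|---|
| $d_0=1$ | $\ell_0$, MCP, $\ell_1$ |
| any fixed $d_0\ge2$ | $\ell_0$, $\ell_1$ |

The deciding quantity is the amount of budget gained when a penalized regression jumps between two minimizers. For scalar MCP, every jump between isolated minimizers has the same size. For every penalty outside the table, we show that the possible sizes fill a set of positive outer measure.

The second contribution is the exact cost of accuracy for semialgebraic penalties (Theorem 4.1). Let $C_g=\max_j\{\mathcal L_j(0)-\min\mathcal L_j\}$, the error that Fang, Liu and Wang guarantee for their Lagrangian method. We attain error $\epsilon C_g$ in time $\epsilon^{-1/2}$ times a polynomial, allowing an exponentially small tolerance in the budget. We prove a matching conditional lower bound in every hard case.

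### 1.3 Relationship with Existing Literature

Sparse regression with one large design is NP-hard for $\ell_0$ (Natarajan, 1995). Chen et al. (2017) prove strong NP-hardness for penalized regression with a broad class of nonlinear concave penalties, treating SCAD and MCP alike. These reductions need a design that couples many coordinates, whereas the penalized version of (1.1) splits into problems of bounded dimension.

Moré and Vavasis (1991) study concave knapsack problems in which the nonlinear functions are part of the input. We use the familiar fact that such problems have a solution with at most one fractional variable. Won, Lange and Xu (2023) give methods for projecting onto $\ell_p$ balls, the case in which all blocks are scalar with equal curvature. The multiple-choice knapsack algorithms of Pawlewicz (2026) and Vaughn (2026) apply to the $\ell_0$ case. We know of no earlier classification of (1.1) by penalty.

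General approximation schemes for knapsack and resource allocation depend at least linearly on $1/\epsilon$ (Lawler, 1979; Halman et al., 2014; Chen et al., 2026). For knapsack itself, fact (F2) below makes this unavoidable. Our exponent $1/2$ exploits the fixed penalty and the quadratic loss. The algorithm stores value functions as minima of parabolas, an idea from max-plus methods in control (Fleming and McEneaney, 2000; Akian, Gaubert and Lakhoua, 2008) that is related to the regularization of Lasry and Lions (1986).

**Notations.** The *size* of an instance is its bit length. The pair $(R,d_0)$ is fixed, and constants and polynomials may depend on it. We write $R'_+$ for the right derivative and $|I|$ for the Lebesgue measure of a set $I\subset\mathbb R$.

**Paper Organization.** Section 2 proves the classification. Section 3 presents the approximation algorithm, and Section 4 proves its guarantee and optimality. Supporting proofs are in the Appendix.

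## 2 The Complexity of the Common-Penalty Problem

### 2.1 Subset Sum and Other Tools

We use four known facts.

- **(F1)** Subset Sum and Exact Cover by 3-Sets are NP-complete (Garey and Johnson, 1979).
- **(F2)** Under the Strong Exponential Time Hypothesis (SETH), Subset Sum with $N$ items and target $W$ cannot be solved in time $W^{1-\alpha}\operatorname{poly}(N)$ for any $\alpha>0$ (Abboud et al., 2022).
- **(F3)** Consider a first-order formula over the reals with integer coefficients and a bounded number of variables. One can eliminate its quantifiers and approximate a point of the set it defines to $b$ bits. The time is polynomial in $b$ and in the number, degrees and bit lengths of its polynomials (Basu, Pollack and Roy, 2006).
- **(F4)** The lower envelope of $P$ univariate semialgebraic functions of bounded description complexity has $P\operatorname{polylog}P$ pieces. It can be computed with $P\operatorname{polylog}P$ algebraic operations, each involving boundedly many of the functions (Sharir and Agarwal, 1995).

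### 2.2 The Classification

Call $(R,d_0)$ *easy* if $R$ is a multiple of $\ell_0$ or $\ell_1$, or if $d_0=1$ and $R$ is an MCP. Call every other pair *hard*.

**Theorem 2.1.**

(i) If $(R,d_0)$ is easy and $R$ has rational parameters, a feasible rational point with loss at most $F(K)+\epsilon$ can be found in time polynomial in the size and $\log(1/\epsilon)$.

(ii) If $(R,d_0)$ is hard, $F(K)$ cannot be approximated within $\epsilon$ in such time unless NP $\subset$ P/poly. If $R$ is also semialgebraic, this task is NP-hard. Both claims hold for graphical instances with four observations.

### 2.3 Polynomial-Time Algorithm in the Case of MCP

Let $d_0=1$ and let $R$ be an MCP. Rescale so that $\rho=\gamma=1$. After changing signs and dropping constants, $\mathcal L_j(t)=a_j(t-y_j)^2$ with $a_j>0$ and $y_j\ge0$. Call $j$ *small* if $y_j<1$ and *large* otherwise. For small $j$, put

$$
b_j(\lambda)=\begin{cases}(a_jy_j-\lambda)/(a_j-\lambda),&0\le\lambda<a_jy_j,\\0,&\lambda\ge a_jy_j.\end{cases}
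$$

**Lemma 2.2.** Some optimal solution has the following form.

- Every small coordinate equals $b_j(\lambda)$, for one common $\lambda\in[0,\max_ja_jy_j]$.
- If there are large coordinates, one of them equals some $t\in[0,y_i]$, where $i$ is its index.
- Among the other large coordinates, the $k$ with greatest $a_jy_j^2$ equal $y_j$ and the rest vanish, for some $k$.

*Proof.* Start from any optimal solution. For small $j$, the function $\mathcal L_j+\lambda R$ has a minimizer in $[0,y_j]$. On that interval its derivative is $2\{(a_j-\lambda)t-(a_jy_j-\lambda)\}$, which is affine and nonnegative at $y_j$. Hence $b_j(\lambda)$ is a minimizer.

The budget $U(\lambda)=\sum_{j\text{ small}}R(b_j(\lambda))$ moves continuously from $U(0)$ to zero. If the small coordinates use at least $U(0)$, replace them by $b_j(0)=y_j$. Otherwise choose $\lambda$ so that $U(\lambda)$ equals their budget, and replace them by $b_j(\lambda)$. Since these minimize the Lagrangian and use the same budget, the loss does not increase.

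For large $j$, the least loss attainable with budget $u\in[0,1)$ is

$$
f_j(u)=a_j\big\{(y_j-1)^2+2(y_j-1)\sqrt{1-u}+1-u\big\},
$$

and $f_j(1)=0$. Thus $f_j$ is concave on $[0,1]$. With $\sum u_j$ fixed, $\sum f_j(u_j)$ is minimized at a vertex of a hyperplane section of the unit cube. At a vertex, all $u_j$ but at most one lie in $\{0,1\}$. Setting $u_j=1$ costs one unit and gains $a_jy_j^2$, so an exchange argument gives the stated order. □

*Proof of Theorem 2.1(i).* The $\ell_1$ case is a convex quadratic program. The $\ell_0$ case is the dynamic program of Fang, Liu and Wang (2015, Section 2.3).

For MCP, enumerate $i$, $k$, the interval between consecutive numbers in $\{0\}\cup\{a_jy_j\}$ that contains $\lambda$, and whether $t\le1$ or $t\ge1$. This leaves $O(d^3)$ problems in the two variables $(\lambda,t)$. Each has a compact domain. Its objective and constraint are rational functions of degree $O(d)$, whose denominator factors satisfy $a_j-\lambda\ge a_j(1-y_j)>0$. Solve these problems by (F3) and keep the best solution. Rounding its coordinates toward zero preserves feasibility. □

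### 2.4 Hardness in All Remaining Cases

Consider first $R(t)=\min(|t|,1)$ and $\mathcal L(t)=(t-1-J)^2/(4J)$, where $0<J<1$. The function $\mathcal L+R$ has exactly two minimizers, $1-J$ and $1+J$, and their budgets differ by $J$. The data have thus produced a knapsack weight. The next definition isolates what the reduction needs.

**Definition 2.3.** Let $\mathcal L(\beta)=\|Y-X\beta\|_2^2$ have real data, three rows and at most $\min(d_0,2)$ columns. Put $\mu=\min(\mathcal L+\mathcal R)$ and $e=\mathcal L+\mathcal R-\mu$. For an integer $M\ge1$, we call $\mathcal L$ an *$M$-switch* with levels $u<u'$ and *jump* $u'-u$ if:

- **(S1)** The entries of $X$ and $Y$ are at most $M$ in absolute value. The least singular value of $X$ and the jump are at least $1/M$.
- **(S2)** Both levels are values of $\mathcal R$ at zeros of $e$. Whenever $e(\beta)\le1$, we have $\operatorname{dist}(\mathcal R(\beta),\{u,u'\})\le M\sqrt{e(\beta)}$.
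- **(S3)** For one level $v$ and every $h\in[0,1/M]$, some $\beta$ has $\mathcal R(\beta)=v-h$ and $e(\beta)\le Mh^2$.

The *type* of the switch records whether $v$ is the lower or the upper level.

**Proposition 2.4.** If $(R,d_0)$ is hard, then for some $M$ and one type, the set $\mathcal J$ of jumps of $M$-switches of that type has positive outer measure.

Appendix A proves this proposition. We fix its $M$, type and $\mathcal J$. The set $\mathcal J$ is bounded, because $u'\le\mu\le\mathcal L(0)\le3M^2$.

Take positive integers $w_1,\dots,w_N\le W$ and $1\le q<N$. A *solution* is a set of exactly $q$ indices whose weights sum to $W$. Suppose we have switches with lower levels $u_i$, minima $\mu_i$ and jumps $J_i$, together with numbers $x$ and $\delta$, such that

$$
|J_i-x-\delta w_i|\le\xi\delta,\qquad\xi=\frac1{32M^2N^2},\qquad0<\delta\le\frac1{4MNW}.\tag{2.1}
$$

Use these switches as the losses in (1.1). Define

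$$
K^*=\sum_iu_i+qx+\delta W,\qquad g_0=\frac{\delta^2}{16M^2N^2},\qquad\varphi(K)=F(K)+K-\sum_i\mu_i.
$$

**Lemma 2.5.** Let $K\in[K^*-3N\xi\delta,\ K^*-N\xi\delta]$. If a solution exists, then $\varphi(K)\le g_0/4$. Otherwise $\varphi(K)>g_0$.

**Lemma 2.6.** From $O(\log(N/g_0))$ bits of each entry of the switches, one can construct in polynomial time a rational graphical instance with four observations and $C_g=O(1)$. At every budget, its value is within $g_0/100$ of $F$ plus a known constant.

For an irregular penalty, $\mathcal J$ is not guaranteed to contain an interval. We then use an approximate, quantitative form of the theorem of Steinhaus (1920) on finite patterns in sets of positive measure.

**Lemma 2.7.** There are a real $x$, jumps $J_i\in\mathcal J$, and a rational $\delta$ of bit length $\operatorname{poly}(N,\log W)$ that satisfy (2.1).

The three lemmas are proved in Appendix B.

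*Proof of Theorem 2.1(ii).* Suppose that $\delta$ has polynomial bit length, and that $x$, $u_i$, $\mu_i$ and the switches are known to polynomially many bits. Choose a rational $K$ within $N\xi\delta/2$ of $K^*-2N\xi\delta$. By Lemmas 2.5 and 2.6, approximating one graphical instance within $g_0/100$ decides whether a solution exists. It remains to supply the switches.

Suppose $R$ is semialgebraic. Definition 2.3 is then a fixed first-order formula, so $\mathcal J$ is semialgebraic. Having positive measure, it contains an interval $[x,x+\alpha]$ with $x,\alpha$ rational and $0<\alpha\le1/M$. Put $\delta=\alpha/(4NW)$, and use (F3) to approximate switches with $J_i=x+\delta w_i$. Trying every $q$ solves Subset Sum, the cases $q=0$ and $q=N$ being trivial. For later use, this reduction has

$$
g_0=\Theta(N^{-4}W^{-2}).\tag{2.2}
$$

For general $R$, we supply the switches as advice, in the spirit of hardness with preprocessing (Lobstein, 1990). Consider Exact Cover on $\{1,\dots,3q\}$ and let $N_0=\binom{3q}3$. Give every triple $T$ a weight, and define the target, by

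$$
w_T=\sum_{a\in T}(N_0+1)^{a-1},\qquad W=\sum_{a=1}^{3q}(N_0+1)^{a-1}.
$$

No carries occur, so a family of distinct triples has weight $W$ exactly when it is an exact cover. Such a family has $q$ members.

Apply Lemma 2.7 to all $N_0$ triples. The resulting numbers and switches, truncated to polynomially many bits, depend only on $q$ and form the advice. An input with $N\le N_0$ triples selects the corresponding switches, for which (2.1) still holds. Inputs with $N\le q$ are checked directly. A polynomial-time algorithm would therefore put Exact Cover in P/poly. □

## 3 A Square-Root Algorithm for Semialgebraic Penalties

Let $R$ be semialgebraic. The inputs now include rational tolerances $\epsilon\in(0,1)$ for the loss and $0<\eta\le\min(K,1)$ for the budget.

If $C_g=0$, the zero vector is optimal. Otherwise, subtract from each loss its minimum and divide by $dC_g$, so that $\sum_j\mathcal L_j(0)\le1$. Let $F_k$ be the value function of the first $k$ normalized blocks. It is nonincreasing and takes values in $[0,1]$ on $[0,\infty)$. Set $F_k(u)=+\infty$ for $u<0$.

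### 3.1 The Semiconcavity Phenomenon

A small change of budget can usually be absorbed by rescaling all coefficients, and the loss is quadratic along this rescaling. The argument fails only near budgets made up of limiting values of $R$. Accordingly, let $\Lambda_0$ consist of $0$, $R(0+)$ and, if it is finite, $R(\infty)$. Let $\Lambda$ be the set of sums of $dd_0$ elements of $\Lambda_0$. It has $m=O(d^2)$ elements.

**Lemma 3.1.** There is an integer $A\ge1$, depending only on $R$, such that $F_k(u)-Au^2/r^2$ is concave on every interval in $(0,\infty)$ at distance at least $r>0$ from $\Lambda$.

Functions with this property can be stored with few parabolas. Let $1/\tau$ be a positive integer and $Z=\tau\mathbb Z\cap[-1,2]$. For a bounded function $G$ on $[0,1]$ and $z\in Z$, define

$$
c_z=\sup_{x\in[0,1]}\{G(x)-2A(x-z)^2\},\qquad P_z(x)=c_z+2A(x-z)^2.\tag{3.1}
$$

**Lemma 3.2.** Suppose $f:[-1,2]\to[0,1]$, the function $f(x)-Ax^2$ is concave, and $G\le f+\theta$ on $[0,1]$. Then, on $[0,1]$,

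$$
G\le\min_{z\in Z}P_z\le f+\theta+4A\tau^2.
$$

Both lemmas are proved in Appendix C. The earlier error $\theta$ is not amplified, so the compression can be repeated $d$ times.

### 3.2 The Algorithm

Set $K_0=K-\eta/2$, $\eta'=\eta/(2d)$, $\epsilon'=\epsilon/(2d^2)$ and $r=\eta'/(3m)$. Choose $\tau=\Theta(\sqrt{\epsilon'})$ with $4A\tau^2\le\epsilon'/2$.

**Algorithm 1.** Start with $G_0=0$ on $[0,K_0]$. For $k=0,\dots,d-1$:

1. **Subdivide.** Bisect $[k\eta',K_0]$ recursively. Keep a closed interval $I$ as a *cell* once $\operatorname{dist}(I,\Lambda+k\eta')\ge2|I|$. Discard an interval that fails this test and has $|I|<r/3$.
2. **Compress.** Identify each cell $I$ affinely with $[0,1]$ and apply (3.1) to $G_k$. Round each $c_z$ up to a multiple of $\epsilon'/2$. Call the resulting parabolas $P_{I,z}$.
3. **Add a vertex.** Let $G_{k+1}$ be the lower envelope of the constant $1$ and the functions
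$$
g_{I,z}(u)=\min\{P_{I,z}(v)+\mathcal L_{k+1}(\beta):\ v\in I,\ v+\mathcal R(\beta)\le u\},\tag{3.2}
$$
where an empty minimum is $+\infty$.

Finally, backtrack from $G_d(K_0)$ as described below.

## 4 Theoretical Justification of the Algorithm

**Theorem 4.1.** Let $R$ be semialgebraic.

(i) Algorithm 1 finds a feasible rational point of (1.1) with loss at most $F(K-\eta)+\epsilon C_g$ in time

$$
\epsilon^{-1/2}\operatorname{poly}\big(\text{size},\log(1/\epsilon),\log(1/\eta)\big).
$$

(ii) If $(R,d_0)$ is hard and SETH holds, no algorithm gives this guarantee with a smaller exponent than $1/2$, even on graphical instances.

*Proof.* We may take $\epsilon$ and $\eta$ to be powers of two.

*Accuracy.* Every $G_k$ is nonincreasing. We show by induction that

$$
G_k(u)\le F_k(u-k\eta')+k\epsilon'\qquad(0\le u\le K_0).\tag{4.1}
$$

The case $k=0$ is clear. Assume (4.1) for $k$. The concentric triple of a cell $I$ lies to the right of $k\eta'$, at distance at least $|I|$ from $\Lambda+k\eta'$. Lemmas 3.1 and 3.2 therefore give

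$$
G_k(v)\le\min_zP_{I,z}(v)\le F_k(v-k\eta')+(k+1)\epsilon'\qquad(v\in I).\tag{4.2}
$$

Discarded points lie within $r$ of $\Lambda+k\eta'$, so they have total measure at most $2rm<\eta'$. Hence every subinterval of $[k\eta',K_0]$ of length $\eta'$ meets a cell.

For $u<(k+1)\eta'$ there is nothing to prove. Otherwise, split $u-(k+1)\eta'=a+b$ optimally, giving $a$ to the first $k$ blocks and $b$ to the next. Choose $v\in[a+k\eta',a+(k+1)\eta']$ in a cell. Then $v+b\le u$ and $F_k(v-k\eta')\le F_k(a)$. Now (3.2) and (4.2) prove (4.1) for $k+1$.

*Recovering a point.* Start with $u=K_0$ at stage $d$. At stage $k+1$, if $G_{k+1}(u)=1$, set all remaining blocks to zero. Otherwise take a minimizer $(v,\beta_{k+1})$ of (3.2) that attains $G_{k+1}(u)$. Continue with a rational budget $\tilde v$ of polynomial length in $[v,\min(v+\eta',K_0)]$. By monotonicity and (4.2), $G_k(\tilde v)\le P_{I,z}(v)$.

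The resulting point has normalized loss at most $G_d(K_0)$ and uses budget at most $K_0+d\eta'=K$. In the original units, (4.1) bounds its loss by $F(K-\eta)+\epsilon C_g/2$. Rounding toward zero with polynomially many bits preserves feasibility and costs at most another $\epsilon C_g/2$.

*Running time.* At each bisection depth, $O(m)$ intervals fail the test. There are thus polynomially many cells, and the number of functions (3.2) is $\epsilon^{-1/2}$ times a polynomial. Each has bounded description complexity, since $R$ and $d_0$ are fixed. Its coefficients have polynomial bit length, since the $c_z$ are bounded and rounded. Facts (F3) and (F4) give the claimed time for Step 3 and for backtracking.

For Step 2, list the pieces $p$ of $G_k$ within a rescaled cell from left to right. Put

$$
B(z,p)=\sup_{x\in p}\{G_k(x)-2Ax^2+4Azx\},
$$

so that $c_z=\max_pB(z,p)-2Az^2$. If $z<z'$ and $p$ precedes $p'$, then

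$$
B(z',p')-B(z,p')\ge4A(z'-z)\inf p'\ge4A(z'-z)\sup p\ge B(z',p)-B(z,p).
$$

The leftmost maximizing piece is therefore nondecreasing in $z$. Evaluating the middle $z$ and recursing finds all maxima with a nearly linear number of comparisons. Each comparison involves boundedly many of the functions (3.2) and takes polynomial time by (F3). This proves (i).

*Optimality.* Use the semialgebraic reduction of Section 2.4, with $\eta=g_0/100$ and with $\epsilon=\Theta(g_0)$ such that $\epsilon C_g\le g_0/100$. Both $K$ and $K-\eta$ lie in the interval of Lemma 2.5. The loss of the returned point therefore decides whether a solution exists. By (2.2), exponent $1/2-\alpha$ would solve Subset Sum in time $W^{1-2\alpha}\operatorname{poly}(N,\log W)$, contradicting (F2). □

## 5 Conclusion

Under a shared budget, penalties with similar statistical motivations have different computational behavior. MCP is the only nonconvex penalty besides $\ell_0$ that is tractable with one potential neighbor. Once two neighbors are allowed, total cardinality is the only tractable nonconvex choice. Every hard semialgebraic case has accuracy exponent $1/2$ under SETH.

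The hardness concerns high accuracy, as Theorem 4.1 shows it must for semialgebraic penalties. We have not optimized the polynomial factors or implemented the algorithms. The classifications for the Ising loss and for standardized data remain open.

## Appendix

## A Proof of Proposition 2.4

Outer measure is countably subadditive. It therefore suffices to show that the jumps of all switches, with $M$ and the type unrestricted, have positive outer measure.

### A.1 Penalties other than $\ell_0$, $\ell_1$ and MCP

For $c>0$, let $\psi_c(t)=R(t)+ct^2/2$ on $[0,\infty)$. Its convex envelope at $s>0$ is

$$
V_s(c)=\inf\mathbb E\,\psi_c(T),
$$

where $T\ge0$ has mean $s$ and takes at most two values. The function $V_s$ is finite and concave in $c$, so it has a second-order expansion almost everywhere. Call $c$ *regular* if this holds for every rational $s>0$. Almost every $c$ is regular.

The difference

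$$
\psi_c(s)-V_s(c)=\sup_T\{R(s)-\mathbb ER(T)-c\operatorname{Var}(T)/2\}
$$

is positive exactly on an interval $0<c<c(s)$, which may be empty or unbounded. Call $(s,c)$ *admissible* if $s$ is rational, $c$ is regular and $c<c(s)$.

**Step 1: admissible pairs give switches, with one exception.** Let $cy$ be the slope of a supporting line of the envelope at $s$. Put $\mathcal L(t)=c(t-y)^2/2$, padded with zero rows. For $t\ge0$, let

$$
e(t)=\psi_c(t)-V_s(c)-cy(t-s).
$$

This function differs from $\mathcal L+R$ by a constant. It is nonnegative, lower semicontinuous, positive at $s$, and grows quadratically. It must vanish on each side of $s$, since otherwise the supporting line could be tilted to pass above $V_s(c)$ at $s$. Choose zeros $0\le t_1<s<t_2$.

For any $T$ as above,

$$
V_s(c+z)\le V_s(c)+\mathbb Ee(T)+z\,\mathbb ET^2/2.
$$

Regularity gives $V_s(c+z)\ge V_s(c)+zV_s'(c)-Cz^2$ for $|z|\le z_0$. If $\mathbb Ee(T)\le1$, take $z=\pm z_0\sqrt{\mathbb Ee(T)}$, or let $z\to0$ when $\mathbb Ee(T)=0$. We obtain

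$$
|\mathbb ET^2-2V_s'(c)|\le C'\sqrt{\mathbb Ee(T)}.
$$

A variable with values $a\le s\le b$ and mean $s$ has $\mathbb ET^2=s^2+(s-a)(b-s)$. Compare the values $\{t_1,t_2\}$ with $\{t_1,t\}$ if $t\ge s$, and with $\{t,t_2\}$ if $t\le s$. This yields

$$
\operatorname{dist}(t,\{t_1,t_2\})\le C''\sqrt{e(t)}\qquad\text{whenever }e(t)\le1.\tag{A.1}
$$

In particular, $t_1$ and $t_2$ are the only zeros.

A concave function plus a smooth function is differentiable at any interior minimum. Hence $R'(t_i)=c(y-t_i)$ whenever $t_i>0$, and so $y\ge t_2$. The jump

$$
J=R(t_2)-R(t_1)=\mathcal L(t_1)-\mathcal L(t_2)
$$

is therefore positive. Since $R(t)-R(t_i)=e(t)-\{\mathcal L(t)-\mathcal L(t_i)\}$, (A.1) gives (S2) for $t\ge0$. Replacing a negative $t$ by $|t|$ preserves $R$ and decreases $\mathcal L$, so (S2) holds everywhere. Condition (S1) holds for large $M$.

Suppose some $t_i>0$ has $R'(t_i)>0$. For small $h>0$, choose $t<t_i$ with $R(t)=R(t_i)-h$. Concavity gives $t_i-t\le h/R'(t_i)$ and $e(t)\le c(t_i-t)^2/2$, which proves (S3).

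Thus $\mathcal L$ is a switch unless $t_1=0$ and $t_2=y$. In that case, call $(s,c)$ *rigid*.

**Step 2: some admissible pair is not rigid.** Suppose all are rigid. Let $\kappa$ be the supremum of the $c$ for which $\psi_c$ is not convex. Since $R$ is not linear on $[0,\infty)$, we have $\kappa>0$. Every regular $c<\kappa$ belongs to an admissible pair, because some chord lies strictly below $\psi_c$ at a rational point.

Rigidity gives $R'(y)=0$, so $R(y)=\rho:=\sup R<\infty$. The equalities $e(0)=e(y)=0$ give $y=\sqrt{2\rho/c}$. Since $e\ge0$,

$$
\rho-\frac c2\Big(\sqrt{2\rho/c}-t\Big)_+^2\le R(t)\le\rho\qquad(t\ge0).\tag{A.2}
$$

Let $c\uparrow\kappa$ through regular values. If $\kappa=\infty$, then $R(t)=\rho$ for all $t>0$, so $R$ is a multiple of $\ell_0$.

If $\kappa<\infty$, then (A.2) holds at $c=\kappa$, and $\psi_\kappa$ is convex. On $[0,\sqrt{2\rho/\kappa}]$, the difference between $R$ and the left side of (A.2) is convex, nonnegative and zero at both ends. It therefore vanishes, and $R$ is an MCP. This last comparison is a form of the minimal-concavity property behind Zhang's (2010) definition. Both conclusions contradict our assumption on $R$.

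**Step 3: the jumps have positive outer measure.** Fix a nonrigid admissible pair $(s,c_0)$ and a regular $c_1\in(c_0,c(s))$. Take regular $c<\tilde c$ in $[c_0,c_1]$, and mark the quantities belonging to $\tilde c$ with tildes.

The function $\tilde e-e$ is a strictly convex quadratic. It is nonpositive at $\tilde t_1,\tilde t_2$, hence negative between them, and it is nonnegative at $t_1,t_2$. Since both intervals contain $s$ in their interior,

$$
t_1\le\tilde t_1<\tilde t_2\le t_2.\tag{A.3}
$$

Write $p_i=c(y-t_i)$ and $D=t_2-t_1$. Direct calculation gives

$$
2cJ=p_1^2-p_2^2,\qquad J-p_2D=cD^2/2.
$$

Nonrigidity at $c_0$ leaves two cases.

*Case 1: $t_1(c_0)>0$.* By (A.3), $t_1>0$ throughout, so $p_i=R'(t_i)$. Concavity gives $p_1\ge\tilde p_1$ and $0\le p_2\le\tilde p_2$. Thus $cJ\ge\tilde c\tilde J$, and

$$
J-\tilde J\ge J(c_1)(\tilde c-c)/c_1.
$$

*Case 2: $p_2(c_0)>0$.* By (A.3), $\tilde p_2\ge p_2\ge p_2(c_0)$. The function $R$ increases at rate at least $p_2$ on $[0,t_2]$, so $J-\tilde J\ge p_2(D-\tilde D)$. It follows that $J-p_2D\ge\tilde J-\tilde p_2\tilde D$, that is, $cD^2\ge\tilde c\tilde D^2$. Therefore

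$$
J-\tilde J\ge p_2(c_0)\,D(c_1)\big(\sqrt{\tilde c/c}-1\big).
$$

In either case, every regular $c\in[c_0,c_1]$ gives a switch, and $c\mapsto J(c)$ has a Lipschitz inverse. Its domain has positive measure, so its image has positive outer measure.

### A.2 MCP with two potential neighbors

By scaling, assume $\rho=\gamma=1$. For $0<\theta<1/2$, let

$$
\mathcal L(\beta)=(\beta_1/2-1)^2+(\beta_2-1)^2+(\beta_2-\theta\beta_1)^2.
$$

Checking the ranges $t\le0$, $0\le t\le1$ and $t\ge1$ gives

$$
(t/2-1)^2+R(t)\ge1+\tfrac14\operatorname{dist}(t,\{0,2\})^2,\qquad(t-1)^2+R(t)\ge1.
$$

The second inequality is an equality on $[0,1]$. Hence $\mu=2$, the minimizers are $(0,0)$ and $(2,2\theta)$, and

$$
e(\beta)\ge\tfrac14\operatorname{dist}(\beta_1,\{0,2\})^2+(\beta_2-\theta\beta_1)^2.
$$

Since $R$ is Lipschitz, (S2) follows. Along $(2,2\theta-z)$ with $0\le z\le2\theta$, we have $e=z^2$, while the budget decreases at rate at least $R'(2\theta)>0$. This gives (S3), and (S1) is clear. The jumps $1+R(2\theta)$ fill the interval $(1,2)$. □

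## B Lemmas for Proving Theorem 2.1

*Proof of Lemma 2.5.* By definition, $\varphi(K)$ is the minimum over feasible points of

$$
\Big\{K-\sum_i\mathcal R(\beta_i)\Big\}+\sum_ie_i(\beta_i),\tag{B.1}
$$

in which every term is nonnegative.

Suppose a solution exists. Put its switches at their upper levels and the others at their lower levels, all with $e_i=0$. This point exceeds the budget $K$ by some $h\in[0,4N\xi\delta]\subset[0,1/M]$. Both levels are in use and all switches have the same type, so some switch sits at the level named in (S3). Lower its budget by exactly $h$. Then (B.1) is at most $M(4N\xi\delta)^2\le g_0/4$.

Conversely, suppose $\varphi(K)\le g_0$ and take an optimal point. By (S2), each switch is within $M\sqrt{g_0}=\delta/(4N)$ of one of its levels. Let $S$ contain those near the upper level, and let $q'$ be its cardinality. The unused budget is at most $g_0$, so

$$
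\Big|(q'-q)x+\delta\Big(\sum_{i\in S}w_i-W\Big)\Big|\le\frac\delta4+g_0+4N\xi\delta<\delta.
$$

If $q'\ne q$, this forces $x<2\delta NW\le1/(2M)$. But (S1) and (2.1) give $x\ge1/M-2\delta W\ge1/(2M)$. Hence $q'=q$, and integrality gives $\sum_{i\in S}w_i=W$. □

*Proof of Lemma 2.6.* Every block of an optimal point satisfies $\mathcal L_i(\beta_i)\le\mathcal L_i(0)$, since it could otherwise be replaced by zero. By (S1), these blocks are uniformly bounded, both before and after a small perturbation of the data. Rounding all entries to precision $\zeta$ thus changes $F$ by $O(N\zeta)$ at every budget.

Now create one vertex for each response and one for each predictor column. Make each response a potential neighbor of its own predictors, and conversely. Add a fourth observation, equal to $H$ at all responses and zero at all predictors.

A response vertex then has loss $\mathcal L_i+H^2$. A predictor vertex with column $v$ has loss $\|v\|_2^2$ at zero, and can reduce it by at most $(v^TY_i)^2/H^2$. The optimal value therefore changes by a known constant, up to $O(N/H^2)$, and $C_g=O(1)$. Take $1/\zeta$ and $H$ to be sufficiently large constant multiples of $N/g_0$. □

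*Proof of Lemma 2.7.* Let $\mathcal J_k$ be the union of the half-open dyadic intervals of length $2^{-k}$ that meet $\mathcal J$. These sets decrease with $k$, and their measures lie between two positive constants.

Set $k_0=\lceil\log_2(2MN)\rceil$ and $b=\lceil\log_2(2W/\xi)\rceil$. The measure can shrink by a factor $1-1/(4N)$ only $O(N)$ times. Hence some $k\in\{k_0,k_0+b,\dots\}$ with $k\le k_0+O(Nb)$ satisfies

$$
|\mathcal J_{k+b}|\ge\Big(1-\frac1{4N}\Big)|\mathcal J_k|.
$$

Consequently, $\mathcal J_{k+b}$ has density at least $1-1/(4N)$ in some dyadic interval $I$ of length $2^{-k}$.

Put $\delta=2^{-k}/(2W)\le1/(4MNW)$, and choose $x$ uniformly in the left half of $I$. Each point $x+\delta w_i$ lies in $I$ and misses $\mathcal J_{k+b}$ with probability at most $1/(2N)$. Some $x$ therefore works for all $i$. Each of its points is within $2^{-k-b}\le\xi\delta$ of a member of $\mathcal J$. □

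## C Lemmas for Proving Theorem 4.1

*Proof of Lemma 3.1.* We first show that some $a\in(0,1]$ satisfies

$$
tR'_+(t)\ge a\operatorname{dist}(R(t),\Lambda_0)\qquad(t>0).\tag{C.1}
$$

Near zero and near infinity, $R$ either equals an element of $\Lambda_0$ or has a Puiseux expansion $v+bt^p(1+o(1))$ with $v\in\Lambda_0$ and $bp>0$. Termwise differentiation gives (C.1) in these ranges. If $R$ first becomes constant at $\gamma\in(0,\infty)$, then for $\gamma/2\le t\le\gamma$,

$$
R(\gamma)-R(t)\le(\gamma-t)R'_+(t)\le tR'_+(t).
$$

Beyond $\gamma$, the right side of (C.1) vanishes. On the remaining compact range, $tR'_+(t)$ is bounded away from zero. This proves (C.1).

Let $u>0$ be at distance at least $r$ from $\Lambda$, and let $\beta$ be the concatenated optimizer for $F_k(u)$. If $\mathcal R(\beta)<u$, then $F_k(u+h)\le F_k(u)$ for small $|h|$. Otherwise, (C.1) gives

$$
\sigma:=\sum_{i:\beta_i\ne0}|\beta_i|R'_+(|\beta_i|)\ge a\operatorname{dist}(u,\Lambda)\ge ar.
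$$

By concavity, $(1+h/\sigma)\beta$ is feasible at budget $u+h$ whenever $|h|\le\sigma$. The total normalized loss has the form $\|Q(\beta-b)\|_2^2$, and it is at most one both at $\beta$ and at zero. Hence $\|Q\beta\|_2\le2$. With $A=\lceil4/a^2\rceil$, in both cases some $p$ satisfies

$$
F_k(u+h)\le F_k(u)+ph+Ah^2/r^2\qquad\text{for small }|h|.
$$

Thus $F_k(u)-Au^2/r^2$ has a touching local affine majorant at each point of the interval. It is also lower semicontinuous, because optimizers are bounded and $\mathcal R$ is lower semicontinuous.

These two properties imply concavity. If the function fell below a chord, its difference from that chord would have a leftmost minimizer, lying in the interior. The local majorant of the difference would have slope zero there. The difference would then be locally constant, contradicting the choice of the leftmost minimizer. □

*Proof of Lemma 3.2.* The definition of $c_z$ gives $G\le P_z$. Fix $x\in[0,1]$. Concavity provides $p$ such that

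$$
f(x+h)\le f(x)+ph+Ah^2\qquad(x+h\in[-1,2]).
$$

Taking $h=\pm1$ shows that $|p|\le1+A\le2A$. We can therefore choose $z\in Z$ within $\tau$ of $x-p/(4A)$. Then

$$
P_z(x)\le f(x)+\theta+\sup_h\big[\{p-4A(x-z)\}h-Ah^2\big]\le f(x)+\theta+4A\tau^2.\qquad\square
$$
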